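\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\tlaplus}{TLA$^{+}$}
\newcommand{\imp}{\Rightarrow}
\newcommand{\Un}{\mathbin{\mathsf{U}}}
\newcommand{\Dia}{\Diamond}
\newcommand{\deq}{\triangleq}
\newcommand{\code}[1]{\ulcorner #1\urcorner}
\newcommand{\seq}[1]{\langle #1\rangle}
\newcommand{\EE}{\boldsymbol{\exists}\kern-.42em\boldsymbol{\exists}\,}
\newcommand{\op}[1]{\mathit{#1}}
\newcommand{\FALSE}{\textsc{false}}
\newcommand{\TRUE}{\textsc{true}}
\newcommand{\VB}{\mathcal{V}_{\Box}}
\newcommand{\VU}{\mathcal{V}_{\mathsf U}}
\newcommand{\PB}{\mathcal{P}_{\Box}}
\newcommand{\PU}{\mathcal{P}_{\mathsf U}}

\title{Coalescing without Clocks:\\
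When Syntactic Abstraction Is as Strong as Semantic Translation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coalescing splits a first-order temporal proof into first-order steps and
propositional temporal steps. Suppose that the data theory has numbers and
finite sequences, that its induction schemes apply to coalesced formulas, and
that prime can be distributed over any formula. We show that coalescing then
proves exactly what the semantic translation proves with the same schemes,
provided that the language has no flexible predicates (as in TLA) or has
\emph{until}. No clock or auxiliary variable is needed. Over ZFC, adding a
separation scheme and a countability axiom yields exactly the TLA formulas
without flexible quantifiers that ZFC proves valid. With rules for hiding and
for clocks, this extends to all of TLA. The equivalence fails if prime is
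restricted as in \tlaplus, and it can fail with flexible predicates but no
\emph{until}.
\end{abstract}

\section{Introduction}

A correctness proof for a concurrent system reasons about both data and time.
There are two ways to hand such a proof to existing provers. \emph{Semantic
translation} turns each state variable into a function of time and works in
classical first-order logic (FOL). \emph{Coalescing}, introduced by Doligez,
Kriener, Lamport, Libal and Merz~\cite{coalescing} for the \tlaplus{} proof
system, keeps the proof in temporal logic. A step is checked either by a FOL
prover, with its temporal subformulas replaced by atoms, or by a decision
procedure for propositional temporal logic (PTL), with its first-order
subformulas replaced by atoms.

Coalescing appears to be much the weaker method. Doligez et al.\ outline a
completeness proof for safety properties, using a history variable. They regard
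the Barcan formula and well-founded liveness arguments as beyond its reach, and
they plan a third backend, based on semantic translation, for such steps.
Limited support for liveness is still cited as a reason for moving \tlaplus{}
proofs to other verifiers~\cite{verus}.

We show that two changes close the gap. First, prime may be applied to any
formula and distributed over its first-order structure, as it already is for
state predicates. Second, the induction schemes of the data theory may be
instantiated with coalesced formulas. The two backends stay the same. We obtain
the following results for future-time temporal logic with constant domains.

\begin{itemize}
\item Over any data theory with numbers and finite sequences, coalescing proves
  a formula if and only if the semantic translation proves it with the same
  induction schemes (Theorem~\ref{thm:main}). Quantifiers and modalities may be
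  nested arbitrarily. The theorem holds for TLA's language of flexible
  variables, prime and $\Box$. It also holds with flexible predicates if
  \emph{until} is available.
\item Over set theory, the calculus is therefore relatively complete for
  formulas whose flexible variables and non-rigid quantification are confined to
  a countable set (Theorem~\ref{thm:countable}). With a separation scheme and a
  countability axiom, it is relatively complete for all TLA formulas without
  flexible quantifiers (Theorem~\ref{thm:zfc}). The usual rules for those
  quantifiers and two clock axioms give all of TLA (Theorem~\ref{thm:hiding}).
\item If prime applies only to state predicates, a short valid TLA formula is
  unprovable, even with the Barcan formula and Lamport's lattice rule
  (Theorem~\ref{thm:prime}). With flexible predicates but no \emph{until}, the
  equivalence fails for some data theory (Theorem~\ref{thm:until}).
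\end{itemize}

\paragraph{Outline of this Paper.}
Section~\ref{sec:motivation} gives an example and describes earlier work.
Section~\ref{sec:logic} defines the two proof methods.
Section~\ref{sec:naming} shows how a temporal proof can name the states of a
behavior, and Section~\ref{sec:simulation} uses these names to prove the
equivalence. Section~\ref{sec:tla} treats TLA over set theory,
Section~\ref{sec:limits} contains the negative results, and
Section~\ref{sec:conclusion} lists some remaining questions.

\section{Motivation}\label{sec:motivation}

\subsection{A Sample Proof}

In TLA, $[A]_v$ means $A\lor v'=v$ and $\seq{A}_v$ means $A\land v'\neq v$.
Define
\[
  E(x,y)\ \deq\ x=y\ \lor\ \Dia\seq{v=x\land v'=y}_v .
\]
Thus $E$ is the reflexive closure of the set of steps that $v$ is going to take.
Let $\op{Trans}$ say that $E$ is transitive. Then
\begin{equation}\label{eq:sample}
  \op{Trans}\land v=a\land\Dia(v=b)\ \imp\ E(a,b)
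\end{equation}
is valid. With explicit time, one shows by induction on $n$ that $E$, evaluated
at time $0$, relates $v(0)$ to $v(n)$. This invariant mentions two instants, so
it cannot be used as it stands in a temporal proof.

Instead, let $H$ say that some finite sequence leads from $v$ to $b$ and that
its consecutive entries are related by $E$. We can then reason backwards in
time:
\[
\begin{array}{lll}
 \seq{1}1. & E(x,y)'\imp E(x,y) & \text{PTL, since $x=y$ is rigid}\\
 \seq{1}2. & v=x\land v'=y\imp E(x,y) & \text{FOL and PTL}\\
 \seq{1}3. & (v=b)\lor H'\imp H &
      \text{FOL, from $\seq{1}1$ and $\seq{1}2$, distributing the prime}\\
 \seq{1}4. & \Dia(v=b)\imp H & \text{PTL, from $\seq{1}3$}\\
 \seq{1}5. & \textsc{qed} & \text{FOL, by induction along the sequence}
\end{array}
\]
Step $\seq{1}3$ primes a temporal formula, and step $\seq{1}5$ applies induction
to a coalesced one. These are our two changes. Theorem~\ref{thm:prime} shows
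that \eqref{eq:sample} cannot be proved without the first. Without the second,
the calculus is sound for standard time over nonstandard numbers, so it cannot
even prove that a natural number does not decrease forever.

\subsection{Clocks and Relative Completeness}

Abadi~\cite{abadi} compared temporal proofs with proofs about explicit time. He
showed that a typical temporal calculus is the weaker of the two. He then added
rules for defining auxiliary predicates and obtained completeness for formulas
that provide a \emph{clock}, that is, a means of telling all instants apart.
Andr\'eka, N\'emeti and Sain~\cite{ans} continued this study, and
Sain~\cite{sain} showed that the clock hypothesis cannot in general be dropped.
We assume nothing about the formula and use no auxiliary symbols. Our
assumptions concern the data, and they hold of arithmetic and of set theory.

The relative completeness results of Manna and Pnueli~\cite{mp} and of
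Lamport~\cite{tla} concern particular forms of assertion about programs.
Sza{\l}as~\cite{szalas} works relative to arithmetical interpretations. Wolter
and Zakharyaschev~\cite{wz} axiomatize the monodic fragment, in which a temporal
subformula has at most one free variable. Merz~\cite{merz} liberalized the use
of prime in axiomatizing propositional TLA. Other methods enlarge the state,
with history and prophecy variables~\cite{al,lm}, tableau
predicates~\cite{padon} or timers~\cite{timers}. The timer construction of Lotan
et al.\ reduces any first-order temporal property to termination. That reduction
is semantically complete, but it does not determine what a calculus can prove in
the original vocabulary.

Explicit time is more expressive than temporal logic~\cite{ahv}, so we do not
translate classical proofs back line by line. We show that a temporal proof can
describe a graph of named states, and we obtain explicit time as a generic path
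through that graph. The graph is a first-order version of the familiar tableau.
The use of forcing to add a predicate while preserving induction goes back to
Feferman~\cite{feferman} and Simpson~\cite{simpson}, and Avigad~\cite{avigad}
used finite conditions to eliminate Skolem functions from proofs. The new
ingredient is the construction of the names.

\section{First-Order Temporal Logic}\label{sec:logic}

\subsection{Syntax}

We have countably many rigid variables $x$, flexible variables $v$, rigid
relation symbols $R$ (including equality) and flexible predicate symbols $P$.
Formulas are given by
\[
  F\ ::=\ R(\bar x)\mid v=x\mid P(\bar x)\mid\FALSE\mid F\imp F\mid
          \forall x:F\mid F'\mid F\Un F .
\]
We put $\Dia F\deq\TRUE\Un F$ and $\Box F\deq\lnot\Dia\lnot F$. A \emph{state
predicate} is a formula without modal operators. It is \emph{rigid} if it also
has no flexible symbols. Rigid functions are represented by their graphs. For
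rigid $A$, the \emph{action} $A(v,v')$ abbreviates
\begin{equation}\label{eq:action}
  \exists x,y:\ v=x\land(v=y)'\land A(x,y),
\end{equation}
and similarly for several variables.

We distinguish four languages. The full language is $\PU$, and $\VU$ omits
flexible predicates. The languages $\PB$ and $\VB$ are their fragments in which
$\Un$ occurs only as $\Dia$. TLA without flexible quantifiers is contained in
$\VB$.

\subsection{Data Theories and Semantic Translation}

\begin{definition}
A \emph{data theory} $T$ is a set of rigid sentences with the following
equipment.
\begin{itemize}
\item A definable class $\op{Nat}$ that satisfies Peano arithmetic.
\item Definable finite sequences of arbitrary objects, with lengths in
  $\op{Nat}$. There is an empty sequence, any object can be appended to any
  sequence, and a sequence is determined by its length and entries.
\item A set of \emph{designated} definable relations $\prec$, including the
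  order of $\op{Nat}$. For each of them, $T$ contains the rigid instances of the
  \emph{induction scheme}
  \[
    \bigl(\forall x:(\forall y\prec x:F(y))\imp F(x)\bigr)\imp\forall x:F(x).
  \]
\end{itemize}
\end{definition}

Examples are Peano arithmetic, and ZFC with $\in$ designated. We do not require
$T$ to be recursive. In any language for which it is available, induction on
$\op{Nat}$ gives \emph{finite choice}: if $\forall i<n\ \exists y:F(i,y)$, then
some sequence $w$ of length $n$ satisfies $\forall i<n:F(i,w_i)$.

The \emph{semantic translation} $F^*(n)$ evaluates $F$ at time $n\in\op{Nat}$.
It replaces $v=x$ by $v(n)=x$ and $P(\bar x)$ by $P(n,\bar x)$, leaves rigid
atoms alone, and commutes with the first-order constructs. Moreover,
\begin{align*}
  (F')^*(n)&\deq F^*(n+1),\\
  (F\Un G)^*(n)&\deq\exists m\ge n:\ G^*(m)\land
      \forall i:(n\le i<m\imp F^*(i)).
\end{align*}
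Let $T^*$ be the classical theory consisting of $T$ and the induction schemes
for all formulas of this enlarged language. We say that \emph{the semantic
translation proves} $\varphi$ if $T^*$ proves $\varphi^*(0)$.

\subsection{Proofs by Coalescing}

To obtain $F_{\mathrm{FOL}}$, replace each maximal subformula of $F$ of the form
$G'$ or $G\Un H$ by an atom $B(x_1,\dots,x_k)$. Its arguments list the free
occurrences of rigid variables in the subformula. The symbol $B$ depends only on
what remains when those occurrences are blanked out, up to renaming of bound
variables. Flexible variables become constants, and flexible predicates become
ordinary ones. This refines the abstraction of~\cite{coalescing} so that it
commutes with substitution of rigid variables. To obtain $F_{\mathrm{PTL}}$,
replace each maximal subformula that is an atom or begins with a quantifier by a
propositional letter.

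\begin{definition}
Fix a data theory and one of the four languages. We write $\vdash F$ if $F$ can
be derived as follows, using only formulas of that language.
\begin{description}
\item[Data.] The sentences of $T$ are axioms, and so are all instances of its
  induction schemes.
\item[Prime.] $R(\bar x)'\equiv R(\bar x)$ and
  $(\forall x:F)'\equiv\forall x:F'$ are axioms.
\item[FOL step.] Infer $F$ from $F_1,\dots,F_k$ if the universal closures of the
  $(F_i)_{\mathrm{FOL}}$ entail $F_{\mathrm{FOL}}$.
\item[PTL step.] Infer $F$ from $F_1,\dots,F_k$ if
  $(\Box(F_1\land\dots\land F_k)\imp F)_{\mathrm{PTL}}$ is valid.
\end{description}
\end{definition}

The following facts are standard; see, for example,~\cite{km}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] Prime provably commutes with all first-order constructs. If $F$ is
  rigid, then $F$, $F'$, $\Box F$ and $\Dia F$ are provably equivalent.
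\item[(b)] If $\vdash H'\imp H$, then $\vdash\Dia H\imp H$.
\item[(c)] The Barcan formula $(\forall x:\Box F)\equiv\Box\forall x:F$ is
  provable.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from the Prime axioms and PTL, by induction on $F$. Part (b) is
a PTL step. For (c), let $H$ be $\forall x:\Box F$. From
$\Box F\imp F\land(\Box F)'$ and (a) we obtain $H\imp(\forall x:F)\land H'$, and
PTL gives $H\imp\Box\forall x:F$. Conversely, $(\forall x:F)\imp F$ gives
$\Box(\forall x:F)\imp\Box F$, and we generalize over $x$.
\end{proof}

We will often describe derivations in words. Values and witnesses are introduced
by FOL steps. Once they are fixed, any reasoning about the order of instants is
a PTL step, and rigid assumptions persist by Lemma~\ref{lem:basic}(a).

\begin{lemma}\label{lem:sound}
If $\vdash F$, then $T^*$ proves $\forall n\in\op{Nat}:F^*(n)$.
\end{lemma}
\begin{proof}
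The axioms are immediate. A FOL step remains a first-order inference when each
flexible or coalesced symbol is replaced by its translation at $n$. A PTL step
can be replaced by a derivation in a standard complete axiomatization of
PTL~\cite{km}. The translations of its axioms and rules follow by induction on
$\op{Nat}$.
\end{proof}

\section{Naming the States of a Behavior}\label{sec:naming}

\subsection{Types and Runs}

Call a finite set $\Phi$ of formulas \emph{adequate} if it is closed under
subformulas and contains $(F\Un G)'$ whenever it contains $F\Un G$. Every finite
set is contained in a least adequate set. Fix an adequate $\Phi$ and number its
members. If $F\in\Phi$ has number $j$ and free rigid variables $\bar x$, write
$\code F$ for the sequence $\seq{j,\bar x}$. Define
\[
  S(a)\ \deq\ \bigvee_{F\in\Phi}\exists\bar x:\ a=\code F\land F .
\]
Then $\vdash S(\code F)\equiv F$. We think of $S$ as a class, the \emph{type} of
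the present instant. For formulas $Y(a)$ and $Z(a)$, we write $Y\doteq Z$ for
$\forall a:Y(a)\equiv Z(a)$.

Let $\op{Loc}(Y)$ be the conjunction of the following conditions, for the
relevant members of $\Phi$ and all values of their free variables.
\begin{itemize}
\item $Y(\code{R(\bar x)})\equiv R(\bar x)$ and $\lnot Y(\code\FALSE)$.
\item $Y(\code{F\imp G})\equiv(Y(\code F)\imp Y(\code G))$ and
  $Y(\code{\forall x:F})\equiv\forall x:Y(\code F)$.
\item $Y(\code{F\Un G})\equiv
  Y(\code G)\lor\bigl(Y(\code F)\land Y(\code{(F\Un G)'})\bigr)$.
\item $Y$ agrees on atoms that have the same flexible symbol and equal
  arguments. For each atom $v=x$, exactly one $x$ satisfies $Y(\code{v=x})$.
\end{itemize}
Let $\op{Step}(Y,Z)$ say that $Y(\code{F'})\equiv Z(\code F)$ for all
$F'\in\Phi$ and all values of their free variables. These are first-order
conditions on $Y$ and $Z$. Both $\op{Loc}(S)$ and $\op{Step}(S,S')$ are
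provable.

A relation $L_n(a)$, with $n\in\op{Nat}$, is a \emph{run} for $\Phi$ if for all
$n$ we have $\op{Loc}(L_n)$, $\op{Step}(L_n,L_{n+1})$ and
\begin{equation}\label{eq:eventuality}
  L_n(\code{F\Un G})\ \imp\ \exists m\ge n:L_m(\code G)
\end{equation}
for all $F\Un G\in\Phi$ and all values of their free variables.

\begin{lemma}\label{lem:run}
Let a model of $T$ be expanded by a run $L$, in such a way that the induction
schemes hold for formulas mentioning $L$. Then the flexible symbols have
interpretations, definable from $L$, that satisfy $T^*$ and
$F^*(n)\equiv L_n(\code F)$ for all $F\in\Phi$.
\end{lemma}
\begin{proof}
Read the values at time $n$ from the atoms in $L_n$. Where these say nothing,
make predicates false and variables $0$. Definability gives $T^*$. The
equivalence is proved by induction on the formula, and only $F\Un G$ needs
comment. If $L_n(\code{F\Un G})$ holds, take the least $m$ in
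\eqref{eq:eventuality}. Induction on $i$, using $\op{Loc}$ and $\op{Step}$,
gives $L_i(\code{F\Un G})$ and $L_i(\code F)$ for $n\le i<m$. Conversely, if $m$
witnesses $(F\Un G)^*(n)$, downward induction from $m$ gives
$L_n(\code{F\Un G})$.
\end{proof}

\subsection{Tags}

A behavior need not have a clock. In $\VB$, however, we can attach to each
instant a value that determines everything a given formula says about it.

\begin{definition}
Let $\nu(c)$ be a formula whose only free rigid variable is $c$, where $c$ is
not free in $F$. We call $\nu$ a \emph{tag} for $F$ if
\[
  \vdash\exists c:\nu(c)\qquad\text{and}\qquad
  \vdash\Dia(\nu(c)\land F)\imp\Box(\nu(c)\imp F).
\]
\end{definition}

Note that a single value of $c$ settles $F$ for all values of its free
variables.

\begin{lemma}\label{lem:tag}
Any finitely many formulas of $\VB$ have a common tag in $\VB$.
\end{lemma}
\begin{proof}
If $\mu_1$ and $\mu_2$ are tags, then
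$\exists d,e:c=\seq{d,e}\land\mu_1(d)\land\mu_2(e)$ is a tag for every formula
for which one of them is. It therefore suffices to treat one formula, which we
do by induction.

For a rigid atom or $\FALSE$, use $c=\seq{}$. For $v=x$, use $v=c$. A common tag
for $F$ and $G$ is a tag for $F\imp G$, by PTL. A tag for $F$ is a tag for
$\forall x:F$, by the Barcan formula. If $\mu$ is a tag for $F$, then $\mu'$ is
a tag for $F'$.

It remains to treat $D\deq\Dia F$. Let $\bar x$ be its free variables, and let
$\mu$ be a tag for $F$. Define
\begin{align*}
  B(c)&\ \deq\ c=\seq{}\ \lor\ \exists d:c=\seq d\land\Dia\mu(d),\\
  \nu(c)&\ \deq\ B(c)\land\forall\bar x:\bigl(D\imp\Box(B(c)\imp D)\bigr).
\end{align*}
Both $D'\imp D$ and $B(c)'\imp B(c)$ are provable. If $\nu(c)\land D$ holds at
some instant, then $D$ holds up to that instant and $B(c)\imp D$ holds from it
on. Since $\nu(c)$ implies $B(c)$, a PTL step gives the second property of a
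tag.

For the first, let $Z\deq\exists c:\nu(c)$ and
$K\deq\forall\bar x:(D\imp D')$. We derive three implications.
\begin{enumerate}
\item $\lnot K\imp Z$. Choose $\bar x$ with $D\land\lnot D'$, so that $F$ holds
  now and never again. Choose $d$ with $\mu(d)$. Since $\mu$ is a tag,
  $\Box(\mu(d)\imp F)$ holds, so $\mu(d)$ never holds again. Thus $B(\seq d)$
  holds now and never again, which implies $\nu(\seq d)$.
\item $K\land\nu(c)'\imp\nu(c)$. From $B(c)'$ we get $B(c)$. If $D$ holds, then
  so does $D'$, and $\nu(c)'$ gives $(\Box(B(c)\imp D))'$. Together with $D$,
  this gives $\Box(B(c)\imp D)$.
\item $\Box K\imp Z$. Indeed, $\Box K$ implies
  $\forall\bar x:(D\imp\Box D)$, and hence $\nu(\seq{})$.
\end{enumerate}
The first two give $Z'\imp Z$. So $\lnot Z$ implies $\Box\lnot Z$, hence
$\Box K$, hence $Z$. Therefore $\vdash Z$.
\end{proof}

\subsection{Names and Paths}

In the next lemma, $X_c$ is the type of the first instant, from now on, at which
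$\nu(c)$ holds. We call $c$ a \emph{name} if $\Dia\nu(c)$ holds. Property (N4)
says that a type that has a name at the next instant also has one now.

\begin{lemma}\label{lem:names}
In each of $\VB$, $\VU$ and $\PU$, there are formulas $\nu(c)$ and $X_c(a)$ for
which the following are provable:
\[
\begin{array}{ll}
 \mathrm{(N1)} & \exists c:\nu(c),\\
 \mathrm{(N2)} & \nu(c)\imp X_c\doteq S,\\
 \mathrm{(N3)} & \lnot\nu(c)\imp X_c\doteq X_c',\\
 \mathrm{(N4)} & (\Dia\nu(c))'\imp\exists d:\Dia\nu(d)\land X_d\doteq X_c'.
\end{array}
\]
\end{lemma}
\begin{proof}
In $\VB$, let $\nu$ be a tag for $S(a)$ and put
$X_c(a)\deq\Dia(\nu(c)\land S(a))$. Then (N1) holds by definition. For fixed
$a$, the other three properties follow by PTL from the second property of a tag,
with $d=c$ in (N4).

If \emph{until} is available, let $\nu(c)$ say that $c$ is a finite sequence of
pairs $\seq{b,i}$, each of which satisfies $S(b)\equiv(i=1)$. Put
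\[
  X_c(a)\ \deq\ \lnot\nu(c)\Un(\nu(c)\land S(a)).
\]
The empty sequence gives (N1), and (N2) and (N3) follow by PTL. For (N4), assume
$(\Dia\nu(c))'$. If $X_c'\doteq S$, take $d=\seq{}$. Otherwise, choose $b$ on
which $X_c'$ and $S$ differ. Let $i$ be $1$ if $X_c(b)'$ holds and $0$ if not,
and obtain $d$ by appending $\seq{b,i}$ to $c$. At every instant, $\nu(d)$ is
equivalent to $\nu(c)\land(S(b)\equiv(i=1))$. It is false now, and it is true at
the first strictly later instant at which $\nu(c)$ holds. That instant is
therefore the first at which $\nu(d)$ holds. So PTL gives $\Dia\nu(d)$ and, for
each $a$, $X_d(a)\equiv X_c(a)'$.
\end{proof}

A \emph{path} is a nonempty finite sequence $p$ of names such that
$\op{Step}(X_{p_i},X_{p_{i+1}})$ holds for consecutive entries. Being a path is
expressed by a temporal formula. Let $\op{Reach}(Y,a)$ say that there is a path
whose first entry $c$ satisfies $X_c\doteq Y$ and whose last entry $d$ satisfies
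$X_d(a)$. Let $\op{Good}(Y)$ be the conjunction of
\begin{itemize}
\item $\op{Loc}(Y)$,
\item $\exists d:\Dia\nu(d)\land\op{Step}(Y,X_d)$, and
\item $\forall\bar x:Y(\code{F\Un G})\imp\op{Reach}(Y,\code G)$, for each
  $F\Un G\in\Phi$.
\end{itemize}

\begin{lemma}\label{lem:good}
$\vdash\Dia\nu(c)\imp\op{Good}(X_c)$.
\end{lemma}
\begin{proof}
Distributing the prime in $\op{Reach}(Y,a)'$ gives a path of the next instant.
By (N4) and finite choice, we can replace its entries by present names of the
same types. The same applies to the name $d$ in $\op{Good}(Y)'$. Hence, for
every formula $Y$,
\begin{equation}\label{eq:rename}
  \vdash\op{Reach}(Y,a)'\imp\op{Reach}(Y',a)
  \qquad\text{and}\qquad
  \vdash\op{Good}(Y)'\imp\op{Good}(Y').
\end{equation}

We first prove $\op{Good}(S)$. We already have $\op{Loc}(S)$. Priming (N1) and
(N2) and applying (N4) gives a name $d$ with $X_d\doteq S'$, so
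$\op{Step}(S,X_d)$ holds. Now let $H\deq\op{Reach}(S,\code G)$. By (N1) and
(N2), $S$ has a name, and the path consisting of that name shows $G\imp H$. By
\eqref{eq:rename}, $H'$ implies $\op{Reach}(S',\code G)$. Putting a name of $S$
in front of the resulting path shows $H'\imp H$. Lemma~\ref{lem:basic}(b) gives
$\Dia G\imp H$, and hence $(F\Un G)\imp H$.

Finally, let $J\deq\op{Good}(X_c)$. From $\op{Good}(S)$ and (N2) we get
$\nu(c)\imp J$. From \eqref{eq:rename} and (N3) we get
$\lnot\nu(c)\land J'\imp J$. Thus $J'\imp J$ is provable, and so is
$\Dia\nu(c)\imp J$.
\end{proof}

\section{Simulating the Semantic Translation}\label{sec:simulation}

We need a path that runs through all of $\op{Nat}$, in a possibly nonstandard
model, and adding it must not destroy induction. The following standard forcing
argument provides one. Here ``definable'' allows parameters, and $q\le p$ means
that $q$ extends $p$.

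\begin{lemma}\label{lem:forcing}
Let $N$ be a countable structure, in a countable language, that satisfies the
induction schemes for all its formulas. Let $\le$ be a definable preorder on a
nonempty definable class of conditions. Let $\theta(p,\bar y)$ be a definable
relation that is preserved when $p$ is extended. Then there is a sequence
$p^0\ge p^1\ge\cdots$ that meets every definable dense class. If
$L=\{\bar y:\theta(p^k,\bar y)\text{ for some }k\}$, then $(N,L)$ satisfies the
induction schemes for all its formulas.
\end{lemma}
\begin{proof}
There are only countably many definable classes, so the sequence exists. Write
formulas with $\land$, $\lnot$ and $\exists$. A condition $p$ \emph{forces}
\begin{itemize}
\item an atom of $N$ if it is true, and $L(\bar y)$ if $\theta(p,\bar y)$;
\item $A\land B$ if it forces both, and $\exists x:A$ if it forces some
  instance;
\item $\lnot A$ if no extension of $p$ forces $A$.
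\end{itemize}
For each formula, forcing is definable in $N$ and preserved under extension. The
conditions that force $A$ or $\lnot A$ are dense. By induction on formulas, $A$
is therefore true in $(N,L)$ if and only if some $p^k$ forces it.

It suffices to show that, for designated $\prec$, every nonempty definable class
$A(x)$ of $(N,L)$ has a $\prec$-minimal element. Some $p^k$ forces an instance
of $A$. Given $q\le p^k$, the class of $x$ such that some $r\le q$ forces $A(x)$
is nonempty and definable in $N$. Take a minimal $x$ in it, with witness $r$.
Then $r$ forces $A(x)$, and it forces $\lnot A(y)$ for every $y\prec x$.
Conditions with this property for some $x$ are thus dense below $p^k$, so the
sequence contains one.
\end{proof}

\begin{theorem}\label{thm:main}
Let $T$ be a data theory, and let the language be $\VB$, $\VU$ or $\PU$. For
every formula $\varphi$ of that language,
\[
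  \vdash\varphi\qquad\text{if and only if}\qquad T^*\text{ proves }\varphi^*(0).
\]
\end{theorem}
\begin{proof}
One direction is Lemma~\ref{lem:sound}. For the other, suppose that $\varphi$ is
unprovable. We may assume that it has no free rigid variables. By compactness
and closure under FOL steps, there is a countable first-order structure $N$ that
satisfies $\lnot\varphi_{\mathrm{FOL}}$ and the universal closure of
$F_{\mathrm{FOL}}$ for every provable $F$. We read temporal formulas in $N$
through their coalesced forms. Every formula in the language of $N$ is
equivalent to such a form, so $N$ satisfies the induction schemes for all its
formulas.

Apply Section~\ref{sec:naming} to an adequate set containing $\varphi$. Choose
$c_0$ in $N$ with $\nu(c_0)$. By (N2), $X_{c_0}(\code\varphi)$ is false. Take as
conditions the paths of $N$ that begin with $c_0$, ordered by end extension. Let
$\theta(p,n,a)$ say that $n<|p|$ and $X_{p_n}(a)$. Lemma~\ref{lem:forcing} gives
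a relation $L_n(a)$. We check that it is a run.

By Lemma~\ref{lem:good}, every path can be extended by one entry. By induction
in $N$, the paths of length greater than $n$ are dense, for each $n$. This gives
$\op{Loc}(L_n)$ and $\op{Step}(L_n,L_{n+1})$.

Next, fix $n$, a formula $F\Un G\in\Phi$ and values for its free variables.
Suppose that $|p|>n$, that $X_{p_n}(\code{F\Un G})$ holds, and that
$X_{p_m}(\code G)$ fails whenever $n\le m<|p|$. Induction in $N$, using
$\op{Loc}$ and $\op{Step}$, shows that the type of the last entry of $p$ contains
$\code{F\Un G}$. By Lemma~\ref{lem:good}, some path leads from a name of that
type to a type containing $\code G$. Append this path, without its first entry,
to $p$. The paths that satisfy this instance of \eqref{eq:eventuality} are
therefore dense, so $L$ satisfies it.

Lemma~\ref{lem:run} now gives a model of $T^*$ in which $\varphi^*(0)$ is false.
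\end{proof}

In particular, a $\VB$ formula that can be proved with \emph{until} can be
proved without it. Definable auxiliary variables can also be eliminated. Suppose
that $\vdash\psi\imp\varphi$, where $\psi$ describes a variable $h$ that does
not occur in $\varphi$. If $T^*$ defines a function $h$ satisfying $\psi^*(0)$,
then $\vdash\varphi$. This applies to history variables given by a recurrence,
and to timers that count the steps until a formula next holds.

\section{Proving the Valid Formulas of TLA}\label{sec:tla}

In this section, $T$ is any extension of ZFC that has the ZFC schemes for all
rigid formulas. We take $\op{Nat}=\omega$ and designate its order and $\in$.
There are no flexible predicates. A formula $\varphi$ is \emph{$T$-valid} if $T$
proves that $\varphi^*(0)$ holds whenever the flexible variables are functions
with domain $\omega$. By Lemma~\ref{lem:sound}, provable formulas are $T$-valid.
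The converse does not follow at once from Theorem~\ref{thm:main}, because $T^*$
does not say that the behavior is a set.

\subsection{Countable Data}

Let $D$ be a rigid variable. Call $\varphi$ \emph{$D$-bounded} if it does not
bind $D$ and each of its quantifiers either lies within a rigid subformula or is
restricted to $D$. Let $\op{Typed}$ say that $D$ is countable and that
$\Box(v\in D)$ holds for each flexible variable $v$ of $\varphi$. Under this
hypothesis, the quantifiers in \eqref{eq:action} may be restricted to $D$, so
boundedness places no constraint on actions.

\begin{theorem}\label{thm:countable}
Let $\varphi$ be a $D$-bounded formula of $\VB$ or $\VU$. Then
$\op{Typed}\imp\varphi$ is provable if and only if it is $T$-valid.
\end{theorem}
\begin{proof}
Suppose that it is $T$-valid. By Theorem~\ref{thm:main}, we may argue in $T^*$.
Fix values for the free variables, and assume $\op{Typed}^*(0)$ and
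$\lnot\varphi^*(0)$. Identify $D$ with a subset of $\omega$. By separation, each
maximal rigid subformula of $\varphi$ defines a set of tuples of numbers. Thus
$\lnot\varphi^*(0)$ is an arithmetical statement about the functions $\bar v$,
with set parameters. Put it in prenex form.

Consider the finite sequences that code initial segments of $D$-valued functions
$\bar v$ and of Skolem functions for this statement, and that falsify no
instance of its matrix. They form a tree $Q\subseteq\omega^{<\omega}$, which is
a set. If a set were an infinite branch of $Q$, it would give a behavior
satisfying $\op{Typed}\land\lnot\varphi$. There is no such set, so $Q$ has an
ordinal rank function.

The given $\bar v$ have least Skolem functions, which are definable by
induction. Together they define an infinite branch, whose finite initial
segments are sets by finite choice. The ranks along this branch form a nonempty
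definable class of ordinals with no least element. This contradicts
$\in$-induction.
\end{proof}

\subsection{Arbitrary Data}

To remove the bounds, we add the following axioms. Here $F$ is any formula in
which $y$ is not free, and $v$ is any flexible variable.
\[
\begin{array}{ll}
  \textbf{Sep} & \exists y\ \forall x:\ x\in y\equiv(x\in z\land F)\\[2pt]
  \textbf{Cnt} & \exists C:\ C\text{ is countable}\ \land\ \Box(v\in C)
\end{array}
\]
The first merely lets the separation scheme mention coalesced atoms. The second
is a single sentence, up to the choice of $v$.

\begin{theorem}\label{thm:zfc}
A formula of $\VB$ is provable with Sep and Cnt if and only if it is $T$-valid.
\end{theorem}
\begin{proof}
The translations of the new axioms hold at every time when the behavior is a
set. This gives soundness. Now let $\varphi$ be unprovable and without free
rigid variables, and take $N$ as in Theorem~\ref{thm:main} for the enlarged
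calculus. We find a behavior that falsifies $\varphi$ and is a set of $N$.

Let $\Phi_0$ be the least adequate set containing $\varphi$, and let $\mu(d)$ be
the common tag for its members given by Lemma~\ref{lem:tag}. Let $\Phi$ be the
least adequate set containing $\varphi$ and $\Dia\mu(d)$. Take $\nu$ and $X$ for
$\Phi$ from Lemma~\ref{lem:names}, so that $X_c(\code F)$ is equivalent to
$\Dia(\nu(c)\land F)$.

By Cnt, $N$ has a countable set $C$ that is closed under finite sequences and
satisfies $\Box(v\in C)$ for each flexible variable $v$ of $\varphi$. The tags
of Lemma~\ref{lem:tag} are built from values of flexible variables by forming
finite sequences. Induction on their construction therefore shows that
$\Dia\mu(c)$ and $\Dia\nu(c)$ each imply $c\in C$.

By Sep, the names form a set, and so do the three relations
\[
  \op{Step}(X_c,X_d),\qquad X_c(\code{\Dia\mu(d)}),\qquad X_c(\code{\mu(d)})
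\]
on $C$. Choose $c_0$ with $\nu(c_0)$. For each $n\in\omega$ and $d\in C$, the
proof of Theorem~\ref{thm:main} shows that any path has an extension of length
greater than $n$ that satisfies \eqref{eq:eventuality} for $\Dia\mu(d)$ at $n$.
This is a statement about the sets just defined, and $\omega\times C$ is
countable. Recursion in ZFC thus gives an infinite path $g$, a set of $N$, that
starts at $c_0$ and meets all these requirements. Put $L_n\deq X_{g(n)}$.

We claim that $L$ is a run for $\Phi_0$. Only \eqref{eq:eventuality} remains to
be checked. Suppose that $L_n(\code{\Dia G})$ holds, where $\Dia G\in\Phi_0$.
This means $\Dia(\nu(g(n))\land\Dia G)$. Since $\exists d:\mu(d)$ is provable,
the Barcan formula gives a $d$ such that
\[
  \Dia\bigl(\nu(g(n))\land\Dia(\mu(d)\land G)\bigr).
\]
Then $d\in C$ and $L_n(\code{\Dia\mu(d)})$. Also $\Box(\mu(d)\imp G)$ holds,
because $\mu$ is a tag for $G$. By the choice of $g$, some $m\ge n$ satisfies
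$\Dia(\nu(g(m))\land\mu(d))$. Hence $\Dia(\nu(g(m))\land G)$ holds, which is
$L_m(\code G)$.

Since $L$ is definable in $N$, Lemma~\ref{lem:run} applies and gives functions
$\bar v$ that falsify $\varphi^*(0)$. Their graphs are definable subclasses of
$\omega\times C$, and so are sets by Sep. Thus $\varphi$ is not $T$-valid.
\end{proof}

\subsection{Quantification over Flexible Variables}

\emph{TLA formulas} are built from state predicates and formulas $\Box[A]_e$ by
the first-order constructs, $\Box$, and the flexible quantifier $\EE u$. Here
$A$ is an action and $e$ is a \emph{state function}, that is, a total definable
function of unprimed variables. Both coalescings treat a formula $\EE u:G$ as
opaque.

A \emph{dilation} is an unbounded function $h:\omega\to\omega$ with
$h(i+1)-h(i)\in\{0,1\}$ for all $i$. We now display the behavior as an argument
of the translation. The formula $(\EE u:G)^*(\bar v,n)$ says that
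$G^*(\bar v\circ h,k,0)$ holds for some dilation $h$ with $h(0)=n$ and some
sequence $k$ of values for $u$. Any two dilations with the same initial value
have a common refinement $h_1\circ j_1=h_2\circ j_2$, where $j_1$ and $j_2$ are
dilations starting at $0$. By induction on the TLA formula $G$, it follows that
$T$ proves \emph{stuttering invariance}:
\[
  G^*(\bar v\circ h,i)\equiv G^*(\bar v,h(i))\qquad\text{for every dilation }h.
\]
So this is the usual semantics of $\EE$ from~\cite{tla}.

Put $\op{Clock}(c)\deq c\in\omega\land\Box[c'=c+1]_c\land\Box\Dia\seq{\TRUE}_c$.
We add Lamport's two rules for $\EE$ and two special cases of the usual
principles for history and stuttering variables~\cite{al,lm}. Below, $G$ and $H$
are TLA formulas, substitution avoids capture, and $d$ is fresh.
\[
\begin{array}{ll}
 \textbf{E1} & G[e/u]\imp\EE u:G\\[2pt]
 \textbf{E2} & \text{From }G\imp H\text{ infer }(\EE u:G)\imp H,
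               \text{ if $u$ is not free in $H$.}\\[2pt]
 \textbf{C1} & \EE d:\op{Clock}(d)\land\Box[d'\neq d]_{\bar v}\\[2pt]
 \textbf{C2} & \op{Clock}(c)\land(h\text{ is a dilation})\land c=h(0)\\
             & \qquad\imp\ \EE d:\op{Clock}(d)\land d=0\land\Box(c=h(d))
\end{array}
\]

\begin{theorem}\label{thm:hiding}
A TLA formula is provable with Sep, Cnt, E1, E2, C1 and C2 if and only if it is
$T$-valid.
\end{theorem}
\begin{proof}
E1 and E2 are sound by stuttering invariance. For C1, let $d$ count all steps.
For C2, take a common refinement of $h$ and the sequence of values of $c$.

We prove completeness by induction on the nesting depth of $\EE$. Depth $0$ is
Theorem~\ref{thm:zfc}. Let $\varphi$ be $T$-valid and of positive depth, with
free flexible variables $\bar v$, and rename its bound variables apart. For a
fresh flexible variable $c$ and fresh rigid variables $\bar g$, put
\[
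  \op{Tr}\ \deq\ \op{Clock}(c)\land(\bar g\text{ are functions on }\omega)
                 \land\Box(\bar v=\bar g(c)).
\]
Let $K=\EE u:G$ be a maximal subformula of $\varphi$ of this form. Then
$K^*(\bar g,c)$ is a state predicate, and we claim that
\begin{equation}\label{eq:elim}
  \vdash\op{Tr}\imp\bigl(K\equiv K^*(\bar g,c)\bigr).
\end{equation}
The formula $G\imp(\op{Tr}\imp K^*(\bar g,c))$ is $T$-valid by stuttering
invariance, and it has smaller depth than $\varphi$. It is therefore provable,
and E2 gives one direction. For the other, let $Q(h,k)$ be the rigid formula
saying that $h$ is a dilation, $k$ is a function on $\omega$, and
$G^*(\bar g\circ h,k,0)$ holds. The formula
\[
  \op{Tr}\land Q(h,k)\land\op{Clock}(d)\land d=0\land\Box(c=h(d))
  \ \imp\ G[k(d)/u]
\]
is likewise $T$-valid and of smaller depth, hence provable. By E1, we may
replace its conclusion by $K$. Then E2 and C2 give
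$\op{Tr}\land Q(h,k)\land c=h(0)\imp K$. Quantifying over $h$ and $k$ completes
the proof of \eqref{eq:elim}.

Obtain $\varphi^\circ$ by replacing each such $K$ with $K^*(\bar g,c)$. Since
$\op{Tr}\imp\Box\op{Tr}$ is provable, \eqref{eq:elim} gives
$\vdash\op{Tr}\imp(\varphi\equiv\varphi^\circ)$. By soundness,
$\op{Tr}\imp\varphi^\circ$ is $T$-valid. It has depth $0$, so it is provable,
and hence so is $\op{Tr}\imp\varphi$. Theorem~\ref{thm:zfc} also gives
\[
  \vdash\op{Clock}(c)\land\Box[c'\neq c]_{\bar v}\ \imp\ \exists\bar g:\op{Tr}.
\]
Now E2 and C1 yield $\vdash\varphi$.
\end{proof}

\section{The Limits of Coalescing}\label{sec:limits}

\subsection{Restricting Prime}

The \emph{restricted calculus} uses only those formulas of $\VB$ in which prime
is applied to state predicates. It has the axioms and steps of
Section~\ref{sec:logic} for these formulas, together with the Barcan formula.
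Over ZFC, it derives Lamport's rules~\cite{tla} for TLA without flexible
quantifiers. The lattice rule follows from induction and the Barcan formula, and
the other rules are combinations of FOL and PTL steps. The next theorem shows
that these rules are incomplete for formula \eqref{eq:sample}, which is not one
of the forms covered by Lamport's relative completeness result.

\begin{theorem}\label{thm:prime}
For no consistent data theory is \eqref{eq:sample} provable in the restricted
calculus.
\end{theorem}
\begin{proof}
Let $M$ be a countable model of $T$. Apply Lemma~\ref{lem:forcing} with finite
sequences of bits as conditions. This gives a coloring of $\op{Nat}$ with two
colors that preserves the induction schemes. By density, every unbounded
$M$-definable class of numbers contains both colors.

A \emph{world} is a pair $(s,t)$ of numbers of the same color. At this world,
evaluate unprimed state predicates with $v=s$ and primed ones with $v=t$. All
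other flexible variables are $0$. Let $\Dia F$ be true if $F$ is true at some
world. Then $E(x,y)$ says that $x$ and $y$ are equal or are numbers of the same
color. So $\op{Trans}$ is true, and \eqref{eq:sample} fails at $(a,a)$ when $b$
has the other color.

We show that every provable formula is true at all worlds. The Prime axioms, the
Barcan formula and FOL steps are clearly sound. The induction axioms hold
because the truth of each formula is definable from the coloring.

Consider a PTL step, and fix values for its free rigid variables. Its finitely
many state predicates partition the possible values of $v$ into $M$-definable
classes. One class $K$ is unbounded, and so contains both colors. Say that
$(s,t)$ is \emph{linked} to $(s_1,t_1)$ if $t$ and $s_1$ lie in the same class.
Any two worlds are joined by a chain of links
\[
  (s,t),\ (t,k),\ (k_1,s_1),\ (s_1,t_1),
\]
where $k,k_1\in K$ have the colors of $t$ and $s_1$ respectively.

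The worlds give only finitely many patterns of truth values to the subformulas
of the step. Hence there is an infinite linked sequence of worlds in which each
pattern occurs infinitely often. By induction on those subformulas, their PTL
values along the sequence agree with their values at the worlds. The premises
are true all along the sequence, so the conclusion is too. It is therefore true
at every world.
\end{proof}

\subsection{Dropping Separation or Countability}

A \emph{cluster model} consists of a model of $T$ and a nonempty set of
\emph{worlds}. These are infinite sequences of states, and the set is closed
under deleting the first state. Atoms are evaluated at the first state, prime
deletes that state, and $\Dia F$ is true if $F$ is true at some world. For fixed
values of the rigid variables, the truth of a formula depends only on a prefix
of the world, of bounded length.

FOL steps and the Prime axioms are sound in cluster models. In $\VB$ or $\PB$, a
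PTL step can be expanded into a derivation in the following system~\cite{km}.
Its axioms are the tautologies, the laws that distribute prime over the Boolean
connectives, and $\Box F\imp F\land(\Box F)'$. Its rules are modus ponens,
priming, and the rule that infers $F\imp\Box G$ from $F\imp G$ and $F\imp F'$.
Only the last can be unsound. It is sound for $F$ if, for all values of the free
variables,
\begin{equation}\label{eq:cluster}
  \text{when $F\imp F'$ is true at all worlds, $F$ is true at all worlds or at
  none.}
\end{equation}

\begin{proposition}
If $T$ is consistent, neither Sep nor Cnt can be omitted from
Theorem~\ref{thm:zfc}.
\end{proposition}
\begin{proof}
Working in $T$, take as worlds all sequences of countable ordinals, read as
values of $v$. The truth of each formula is definable, so induction and Sep
hold. Any finite prefix can be put in front of any world, which gives
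\eqref{eq:cluster}. But Cnt fails.

Next, take the colored model from Theorem~\ref{thm:prime}. Let $u(n)=n$, let
$v(n)$ be the color of $n$, and let all other flexible variables be $0$. This
model of $T^*$ satisfies the translation of Cnt at every time. By genericity,
$\{x\in\omega:\Dia(u=x\land v=1)\}$ is not a set, so Sep fails.
\end{proof}

\subsection{Flexible Predicates without Until}

\begin{theorem}\label{thm:until}
For some data theory $T$, there is a formula of $\PB$ that the semantic
translation proves but that is not provable by coalescing in $\PB$.
\end{theorem}
\begin{proof}
Let $M$ consist of the hereditarily finite sets over a countably infinite set of
urelements, and let $T$ be its complete theory, with the order of $\op{Nat}$
designated. Code the ordinals below $\omega^\omega$ by numbers. Call a
permutation of the urelements \emph{finitary} if it moves only finitely many of
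them; such permutations are coded in $M$.

Take binary flexible predicates $P$ and $I$. Let $\op{Iso}(k)$ say that $I$ is
an isomorphism from the urelements, ordered by $P$, onto $\omega^k$. Let
$\op{Move}$ say that some finitary permutation carries $P$ to $P'$ on the
urelements. Define
\[
  \varphi\ \deq\ \forall k\in\op{Nat}:\
  \op{Iso}(k)\land\Box\op{Move}\imp\Box\lnot\op{Iso}(k+1).
\]
In $T^*$, induction on $n$ gives a finitary permutation carrying $P$ at time $0$
to $P$ at time $n$. A counterexample to $\varphi$ would thus define an
isomorphism from $\omega^{k+1}$ onto its proper initial segment $\omega^k$. This
contradicts transfinite induction up to $\omega^\omega$, which follows for all
formulas from ordinary induction~\cite{gentzen}. So $T^*$ proves $\varphi^*(0)$.

We need a standard fact about the back-and-forth game in which each move is a
finite tuple~\cite{ak}: for $\alpha,\beta\ge1$, the second player wins $n$
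rounds on the orders $\omega^n\alpha$ and $\omega^n\beta$. For the inductive
step, a tuple cuts $\omega^{n+1}\alpha$ into a final interval and bounded
intervals of types $\omega^n\gamma+\rho$ with $\rho<\omega^n$. The reply uses
bounded intervals of types $\omega^n\min(\gamma,1)+\rho$, and play continues in
each interval separately.

Suppose that $\varphi$ has a proof in $\PB$. Expand its PTL steps, let $n$ bound
the number of quantifiers in any line, and put $k=n+1$. Consider the states in
which $P$ orders the urelements with type $\omega^k$ or $\omega^{k+1}$, $I$ is
arbitrary, and all other flexible symbols are empty or $0$. The worlds are all
sequences of such states in which consecutive orders differ by a finitary
permutation. In this cluster model, the Data axioms hold and $\varphi$ fails. It
remains to prove \eqref{eq:cluster} for formulas $F$ with at most $n$
quantifiers.

Fix values for the free variables of $F$, and let $\bar u$ list the urelements
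from which they are built. Assume that $F\imp F'$ is true at all worlds. If the
initial orders of two worlds differ by a finitary permutation, then any prefix
of either can be put in front of the other. So $F$ has the same value at both.
Its value is also invariant under permutations that fix $\bar u$. Every
permutation is the product of a finitary one and one that fixes $\bar u$. Hence
the value of $F$ depends only on the type of the initial order.

Now compare two constant worlds in which $I$ is empty and the orders have types
$\omega^k$ and $\omega^{k+1}$. After permuting one of them, we may assume that
$\bar u$ is the winning reply to the first move $\bar u$. The remaining $n$
rounds lift to $M$. To answer an element, play the urelements from which it is
built, and take its image under the resulting partial bijection. That bijection
preserves $P$ and extends to a permutation. It therefore also preserves rigid
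atoms and formulas $\Dia G$, which are independent of the world and invariant
under permutations. Prime has no effect at a constant world. So $F$ has the same
value at the two worlds, which proves \eqref{eq:cluster}.
\end{proof}

By Theorem~\ref{thm:main}, this formula is provable in $\PU$. With flexible
predicates, \emph{until} can thus be needed in the proof of a formula that does
not mention it.

\section{Conclusion}\label{sec:conclusion}

Once prime distributes over all formulas and data induction applies to coalesced
atoms, a FOL prover and a PTL prover together prove everything that the semantic
translation proves. This holds for every data theory with numbers and finite
sequences in three of our four languages, and it can fail in the fourth. For
\tlaplus, it means that logical strength is no reason to add a third backend.
What is needed is a proof language that can prime temporal formulas and, for
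full relative completeness, the axioms of Section~\ref{sec:tla}. The language of
specifications can stay as it is.

Our results concern the existence of proofs. We have not bounded their length,
and we make no claim about how easily a prover will discharge the resulting
obligations. We do not know whether Sep and Cnt make the restricted calculus
complete. Nor do we know whether Theorem~\ref{thm:main} has a counterpart for
branching time, where there is no unique first instant at which a formula holds.

\end{document}
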